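# A SHORT PROOF OF THE SCRAMBLED NET VARIANCE RATE FOR SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owen showed that the average of a smooth function over a scrambled $(\lambda,0,m,s)$-net of $n$ points has variance $O(n^{-3}(\log n)^{s-1})$. The usual proofs expand the integrand in Haar or Walsh functions. This paper obtains the rate by conditioning on one permutation and applying Pascal's rule.

The integrand need only have bounded continuous mixed partial derivatives, of order at most one in each variable. This is weaker than the smoothness used in Owen's proof. The resulting bound is explicit, holds in every base and also covers nets with $t>0$.

*Key words and phrases.* Conditional variance, nested uniform scrambling, numerical integration, quasi-Monte Carlo.

## 1. Introduction

The integral $I=\int_{[0,1)^s}f(x)\,dx$ is often estimated by $\hat I=n^{-1}\sum_{i=1}^n f(X_i)$, where the $X_i$ come from a net whose base $b$ digits have been randomly permuted. The main result of Owen (1997b), Theorem 2 there, is that for smooth $f$ and a scrambled $(\lambda,0,m,s)$-net,

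$$V(\hat I)=O\big(n^{-3}(\log n)^{s-1}\big)\qquad\text{as } n=\lambda b^m\to\infty. \tag{1.1}$$

The original proof has four parts. A Haar expansion from Owen (1997a) writes the variance as a series over subsets of coordinates and vectors of scales. Counting arguments bound the gain coefficients in that series. Smoothness bounds the Haar coefficients. The series is then summed.

Later work has kept this plan. Owen (1998) treats $t>0$, and Yue and Mao (1999) relax the smoothness. Owen (2008) repairs an error in the original proof and allows more general nets and integrands. Dick and Pillichshammer [(2010), Chapter 13] and Dick (2011) work with Walsh functions. Pan and Owen (2021) and Goda and Suzuki (2022) sharpen the bounds on the gains. The survey of Owen (2026) also explains the variance through a Walsh expansion and its gains.

The purpose of this paper is to prove (1.1) with none of the four parts. Cutting the cube into $b$ slabs leaves a smaller scrambled net in each slab. On a slab, $f$ is a function of $s-1$ variables plus a remainder of relative size $1/b$, and the remainders give uncorrelated errors. That yields a two-term recursion, Lemma 1, whose solution is Theorem 1. The tools are the mean value theorem and the law of total variance. No earlier result on nets or scrambling is assumed.

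Cutting a net into slabs and inducting on both $s$ and $m$ is a classical way to bound discrepancy. See Sobol' (1967) and Niederreiter [(1987); (1992), Chapter 4], and see Chen (1980, 1983) for related inductions on randomized point sets. That each slab holds a smaller net is Lemma 2.8 of Niederreiter (1987). The contribution here is the variance recursion, which I have not found in earlier work.

Section 2 defines nets and scrambling. Section 3 shows the idea for $s=1$, and Section 4 contains the whole proof. Section 5 gives two examples. One shows that the rate is attained. The other shows that a condition on the lower order derivatives, which Owen (1997b) uses but omits from the definition of smoothness, cannot be dropped. Section 6 discusses the scope of the argument.

## 2. Background

Integers $b\ge2$ and $\lambda\ge1$ are fixed throughout. Coordinates are written as superscripts, $x=(x^1,\dots,x^s)$. For $u\subseteq\{1,\dots,s\}$, $\partial^uf$ is $f$ differentiated once in each $x^j$ with $j\in u$, and $\partial^\emptyset f=f$. We allow $s=0$. The cube is then a single point and every function on it is constant.

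### 2.1. Nets

An *elementary interval* is a box $\prod_{j=1}^s[t_jb^{-k_j},(t_j+1)b^{-k_j})$, with integers $k_j\ge0$ and $0\le t_j<b^{k_j}$.

**DEFINITION 1.** Let $m\ge0$. A list of $n=\lambda b^m$ points in $[0,1)^s$ is *$m$-balanced* if exactly $\lambda$ of them lie in each elementary interval of volume $b^{-m}$.

A $(\lambda,0,m,s)$-net is an $m$-balanced list with two further properties: $\lambda<b$, and no two points share an elementary interval of volume $b^{-m-1}$. Neither property is needed below. When $\lambda=1$ it is called a $(0,m,s)$-net.

### 2.2. Scrambling

The following randomization is due to Owen (1995). Take independent uniform random permutations $\pi_{j,w}$ of $\{0,\dots,b-1\}$, one for each coordinate $j$ and each finite string of digits $w$, including the empty string. If the $j$th coordinate of a point $A$ has base $b$ digits $a_1,a_2,a_3,\dots$ (not eventually all $b-1$), then the $j$th coordinate of its scrambled version $X$ has digits

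$$\pi_{j,\emptyset}(a_1),\quad \pi_{j,a_1}(a_2),\quad \pi_{j,a_1a_2}(a_3),\quad\dots.$$

A list is scrambled by using the same permutations for all of its points. Within one point, every digit uses a different permutation. Its scrambled digits are therefore independent and uniform, and $X$ is uniform on $[0,1)^s$.

## 3. Smooth integrands in one dimension

This section is motivation only. Let $v(m)$ be the largest variance of $\sum_if(X_i)$ over scrambled $m$-balanced lists in $[0,1)$ and functions with $|f'|\le1$. Once the first permutation is fixed, the sum splits into $b$ independent sums, one for each interval $[c/b,(c+1)/b)$. Stretch that interval to unit length. Its points become a scrambled $(m-1)$-balanced list, and the integrand now has slope at most $1/b$. Hence $v(m)\le b\cdot b^{-2}v(m-1)$. This gives $v(m)=O(n^{-1})$ and $V(\hat I)=O(n^{-3})$.

Two things go wrong when $s>1$. The $b$ sums are dependent, because they share the permutations of the other coordinates. Also, stretching one axis does not shrink the derivatives along the others. Subtracting the average along the stretched axis cures both problems, and the part subtracted has only $s-1$ variables.

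## 4. Smooth integrands in any dimension

**DEFINITION 2.** A function $f$ on $[0,1)^s$ is *smooth* if every $\partial^uf$, $u\subseteq\{1,\dots,s\}$, is continuous and bounded. Its norm is

$$\|f\|=\max_u\,\sup_x|\partial^uf(x)|.$$

**REMARK 1.** Owen (1997b) works with functions for which every $\partial^uf$ satisfies a Hölder condition. Definition 5 there imposes the condition for $|u|=s$, and Remark 1 there asserts it for the other $u$. That assertion has to be read as part of the hypothesis, since (1.1) is otherwise false (Section 5.2). Hölder functions on the cube are continuous and bounded, so Definition 2 covers all of these integrands. It also covers those of Owen [(2008), Definition 7], where every $\partial^uf$ is continuous on the closed cube.

Write $S=\sum_{i=1}^nf(X_i)$. Let $v(s,m)$ be the supremum of $V(S)$ over all scrambled $m$-balanced lists in $[0,1)^s$ and all smooth $f$ with $\|f\|\le1$. It is finite because $|S|\le n$ for such $f$. By scaling, $V(S)\le\|f\|^2v(s,m)$ for every smooth $f$. The boundary cases are

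$$v(0,m)=0,\qquad v(s,0)\le\lambda^2. \tag{4.1}$$

**LEMMA 1.** *For $s\ge1$ and $m\ge1$,*

$$v(s,m)\le b^{-1}v(s,m-1)+b^2v(s-1,m-1).$$

**PROOF.** Let $X_1,\dots,X_n$ be the scrambled version of an $m$-balanced list $A_1,\dots,A_n$, and let $\|f\|\le1$. Condition on $\pi=\pi_{s,\emptyset}$, which permutes the first digit of the last coordinate. Until the last paragraph, all probability statements are conditional on $\pi$.

*The points.* For $0\le a<b$, let $N_a$ be the set of the $n/b$ indices $i$ for which $A_i^s$ has first digit $a$. For $i\in N_a$ write

$$X_i=\Big(Y_i,\ \frac{\pi(a)+Z_i}{b}\Big),\qquad Y_i\in[0,1)^{s-1},\quad Z_i\in[0,1).$$

Then $(Y_i,Z_i)_{i\in N_a}$ is the list $(A_i^1,\dots,A_i^{s-1},bA_i^s-a)_{i\in N_a}$, scrambled with the permutations $\pi_{j,w}$ for $j<s$ and $\pi_{s,aw}$ for the last coordinate. That list is $(m-1)$-balanced: if $E\times J$ is an elementary interval of volume $b^{1-m}$, then $E\times\big((a+J)/b\big)$ is one of volume $b^{-m}$. Taking $J=[0,1)$ shows that $(Y_i)_{i\in N_a}$ is a scrambled $(m-1)$-balanced list in dimension $s-1$.

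*The integrand.* Put

$$f_a(y,z)=f\Big(y,\frac{\pi(a)+z}{b}\Big),\qquad g_a(y)=\int_0^1f_a(y,z)\,dz,\qquad h_a=f_a-g_a.$$

These functions are smooth, and

$$\|g_a\|\le1,\qquad \|h_a\|\le1/b. \tag{4.2}$$

The first bound follows by differentiating under the integral. For the second, let $u\subseteq\{1,\dots,s-1\}$. As a function of $z$, $\partial^uh_a(y,z)$ has mean zero, and by the chain rule its derivative is bounded by $1/b$. By the mean value theorem, the function itself is then bounded by $1/b$. This accounts for both $\partial^{u\cup\{s\}}h_a$ and $\partial^uh_a$.

*The variance.* We have $S=\sum_aG_a+\sum_aH_a$, where

$$G_a=\sum_{i\in N_a}g_a(Y_i),\qquad H_a=\sum_{i\in N_a}h_a(Y_i,Z_i).$$

The list $Y=(Y_1,\dots,Y_n)$ and the $b$ lists $(Z_i)_{i\in N_a}$ are mutually independent, because they use disjoint sets of permutations. Given $Y$, the $G_a$ are therefore constant and the $H_a$ are independent. Each $H_a$ has mean zero given $Y$, since $Z_i$ is uniform and $\int_0^1h_a(y,z)\,dz=0$. So the $H_a$ are uncorrelated with one another and with $\sum_aG_a$, and

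$$V(S\mid\pi)=V\Big(\sum_aG_a\Bigm|\pi\Big)+\sum_aV(H_a\mid\pi). \tag{4.3}$$

By (4.2), each $G_a$ has variance at most $v(s-1,m-1)$, so their sum has variance at most $b^2v(s-1,m-1)$. Each $H_a$ has variance at most $b^{-2}v(s,m-1)$. Thus

$$V(S\mid\pi)\le b^2v(s-1,m-1)+b\cdot b^{-2}v(s,m-1).$$

Finally, each $(Y_i,Z_i)$ is uniform given $\pi$, so $E(S\mid\pi)=(n/b)\sum_a\int f_a=nI$ for every $\pi$. The unconditional variance of $S$ is therefore the average of $V(S\mid\pi)$, and it obeys the same bound. □

**THEOREM 1.** *Let $s\ge1$, let $f$ be smooth in the sense of Definition 2, and let $X_1,\dots,X_n$ be a scrambled $m$-balanced list of $n=\lambda b^m$ points. Then*

$$V(\hat I)\le\frac{\lambda^3\|f\|^2}{n^3}\sum_{j=0}^{s-1}\binom mj b^{3j}. \tag{4.4}$$

*In particular, for scrambled $(\lambda,0,m,s)$-nets in base $b$,*

$$V(\hat I)=O\big(n^{-3}(\log n)^{s-1}\big),$$

*with a constant that depends only on $b$, $s$ and $\|f\|$.*

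**PROOF.** Put $w(s,m)=b^mv(s,m)/\lambda^2$. Lemma 1 becomes

$$w(s,m)\le w(s,m-1)+b^3w(s-1,m-1).$$

Let $P(s,m)$ be the sum in (4.4). By Pascal's rule, $P$ satisfies this recursion with equality. Also $P(0,m)=0$, and $P(s,0)=1$ for $s\ge1$. Hence $w\le P$, by (4.1) and induction on $m$. Now (4.4) follows from $V(\hat I)\le\|f\|^2v(s,m)/n^2$ and $b^{-m}=\lambda/n$.

For the last claim, $P(s,m)$ is a polynomial of degree $s-1$ in $m$, while $m\le\log_bn$ and $\lambda<b$. □

## 5. Examples

The examples are not needed for Theorem 1. Both use scrambled $(0,m,s)$-nets, which exist for every $m$ when $b$ is a prime with $b\ge s$ [Faure (1982)].

### 5.1. The rate is attained

Owen [(1997b), Section 5] studies

$$p_s(x)=12^{s/2}\prod_{j=1}^s(x^j-1/2)$$

and expresses its scrambled net variance as an infinite series. For this integrand, (4.3) gives an exact recursion for $r(s,m)=n^3V(\hat I)=b^mV(S)$.

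A single uniform point gives $r(s,0)=1$. When $s=1$ the points form a stratified sample, with one independent uniform point in each interval of length $1/n$, and so $r(1,m)=1$.

Now let $s\ge2$ and $m\ge1$. In the notation of Lemma 1,

$$h_a=p_s/b,\qquad g_a=d_{\pi(a)}\,p_{s-1},\qquad d_c=\frac{\sqrt{12}}{b}\Big(c-\frac{b-1}2\Big).$$

The $d_c$ have mean $0$ and mean square $1-b^{-2}$. It follows that $E(d_{\pi(a)}d_{\pi(a')})=-(b+1)/b^2$ for $a\ne a'$. The sums $T_a=\sum_{i\in N_a}p_{s-1}(Y_i)$ have mean zero and are independent of $\pi$. Averaged over $\pi$, the first term of (4.3) is therefore

$$\frac{b+1}{b^2}\,E\Big[b\sum_aT_a^2-\Big(\sum_aT_a\Big)^2\Big].$$

Each $T_a$ is a sum over a scrambled $(0,m-1,s-1)$-net, and $\sum_aT_a$ is a sum over a scrambled $(0,m,s-1)$-net. By induction, $r$ does not depend on the choice of net, and

$$r(s,m)=r(s,m-1)+\frac{b+1}{b^2}\big[b^3r(s-1,m-1)-r(s-1,m)\big].$$

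By induction on $s$, $r(s,m)$ is a polynomial in $m$ with leading term

$$\Big(\frac{(b+1)(b^3-1)}{b^2}\Big)^{s-1}\frac{m^{s-1}}{(s-1)!}.$$

Thus neither exponent in (1.1) can be improved.

### 5.2. The top derivative is not enough

Let $s\ge2$ and $f(x)=(1-x^1)^{1/4}$. This function is bounded and infinitely differentiable on $[0,1)^s$. Its mixed partial derivative of order $s$ vanishes, and so satisfies every Hölder condition.

Condition on the permutations for the first $m$ digits of the first coordinate. The $X_i^1$ are then independent, with one of them uniform on each interval $[k/n,(k+1)/n)$. The point in the last interval contributes $V((U/n)^{1/4})=(2/75)n^{-1/2}$ to the conditional variance of $S$, where $U$ is uniform on $[0,1]$. Hence

$$V(\hat I)\ge\tfrac{2}{75}\,n^{-5/2}.$$

So (1.1) cannot follow from a Hölder condition on the order $s$ derivative alone. This is the reason for the reading of Owen's hypothesis in Remark 1.

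## 6. Discussion

The two terms of Lemma 1 explain the two factors in (1.1). Removing a digit multiplies the bound on $V(S)$ by $1/b$, which produces $n^{-3}$ for $V(\hat I)$. At any of the $m$ steps a coordinate may be removed as well, at a constant cost. This can happen only $s-1$ times if any variance is to remain, and the $\binom m{s-1}$ choices of those steps produce the logarithm.

Theorem 1 places no upper limit on $\lambda$. A $(\lambda,t,m,s)$-net has $\lambda b^t$ points in each elementary interval of volume $b^{t-m}$. Therefore (4.4) applies to it with $\lambda b^t$ in place of $\lambda$ and $m-t$ in place of $m$. For smooth $f$ and fixed $t$ the rate is again (1.1), as in Owen (1998, 2008). The base need not be a prime power, and the net need not have any algebraic structure.

The supremum norm was chosen for brevity. Lemma 1 and (4.1) need only

$$\sup|f|\le\|f\|,\qquad \|g_a\|\le\|f\|,\qquad \sum_a\|h_a\|^2\le\|f\|^2/b. \tag{6.1}$$

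These also hold for a mean square norm $M$ on smooth functions. Put $M(f)=|f|$ when $s=0$. Otherwise write $\bar f=\int_0^1f(\cdot,z)\,dz$ and $f'=\partial^{\{s\}}f$, and put

$$M(f)^2=2M(\bar f)^2+2\int_0^1M\big(f'(\cdot,\zeta)\big)^2\,d\zeta .$$

Since $f(\cdot,z)=\bar f+\int_0^1(\zeta-1_{\zeta>z})f'(\cdot,\zeta)\,d\zeta$, the triangle and Cauchy–Schwarz inequalities give $M(f(\cdot,z))\le M(f)$. Iterating this gives the first part of (6.1), and averaging it over a slab gives the second. For the third, $\bar h_a=0$, so

$$M(h_a)^2=\frac2b\int_{\pi(a)/b}^{(\pi(a)+1)/b}M\big(f'(\cdot,\zeta)\big)^2\,d\zeta,$$

and we sum over $a$. Thus for smooth $f$, (4.4) also holds with $\|f\|^2$ replaced by

$$M(f)^2=2^s\sum_u\int\Big(\int\partial^uf\,dx^{-u}\Big)^2dx^u,$$

where $x^u$ and $x^{-u}$ are the coordinates inside and outside $u$. The terms of this sum are the squared norms of differentiated ANOVA effects that appear in Owen (1997b).

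The constant in (4.4) has not been optimized. The recursion also does not give the comparison with plain Monte Carlo for arbitrary square integrable $f$, which is a separate result [Owen (1997b), Theorem 1]. Gain coefficients remain the natural tool for that question.
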